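\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[mathscr]{euscript}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Rsym}{R_\mathrm{sym}}
\newcommand{\Rsum}{R_\mathrm{sum}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A Note on the Symmetric Rate of the Shayevitz--Wigger Scheme with Stale State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the Kim--Chia--El Gamal expression for the largest symmetric rate in the Shayevitz--Wigger region of a symmetric broadcast channel whose state is known to the receivers and, strictly causally, to the transmitter. Here symmetric means that a probability-preserving permutation of the states interchanges the channels to the two receivers. The proof splits the sum-rate bounds between the receivers and applies one change of variables. It does not pass through the maximum sum-rate. The original definition of symmetry displays only one direction of the interchange, although the original proof uses both. We show by a three-state example that the expression can fail if only that direction is assumed.
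\end{abstract}

\section{Introduction}

The past states of a memoryless broadcast channel say nothing about its future, but they do tell the transmitter what each receiver may have overheard. When the receivers also know the state, this \emph{stale} information is a form of feedback, and feedback has been known since the work of Dueck~\cite{Dueck} to be useful in broadcasting. Shayevitz and Wigger~\cite{SW} developed Dueck's idea into an inner bound for channels with generalized feedback. Georgiadis and Tassiulas~\cite{GT} and Maddah-Ali and Tse~\cite{MAT} found explicit schemes that exploit overheard symbols on erasure and fading channels.

Kim, Chia, and El Gamal~\cite{KCE} connected these two approaches by recovering the Maddah-Ali--Tse scheme from the Shayevitz--Wigger bound. Their main theorem~\cite[Theorem 2]{KCE} expresses the largest symmetric rate in that bound, for a symmetric channel, as an optimization of two single-receiver terms over symmetric auxiliary random variables. Their proof, which is the only one we know of, starts from auxiliaries that maximize the sum-rate. It uses seven information identities for a mirror image of these auxiliaries and six more for a mixture of the two. It then evaluates the sum-rate of the mixture, compares it with the original one, and converts the result to a symmetric rate by a separate lemma.

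In this paper, we prove the theorem directly. We first regroup the bounds so that the two terms of the expression appear in them from the start, once for each receiver, with remainders of known sign. Both directions of the theorem then follow from a single identity between pmfs. No sum-rate maximizer is needed, the mixture is never tested against the bounds of the region, and the conversion lemma becomes a by-product. The idea of mixing auxiliaries with their mirror image is retained from~\cite{KCE}. It appears earlier, together with the averaging of sum-rate bounds, in the analysis of the binary skew-symmetric channel by Nair and El Gamal~\cite[Claim 4.1]{NE}. Our contribution to the theorem is the shorter route.

The hypothesis calls for a comment. We assume that a probability-preserving permutation $\pi$ of the states carries each receiver's channel to the other's. This is the two-receiver case of the definition of Saeedi Bidokhti, Wigger, Yener, and El Gamal~\cite[Eq.~(2)]{SWYE}, who refer to~\cite{KCE} for that case, and it is what the proof in~\cite{KCE} uses. The definition printed in~\cite{KCE} displays only one of the two directions. This makes no difference when $\pi$ is its own inverse, as in all the examples there. For general $\pi$, we show that the theorem is false without the other direction.

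Section~\ref{sec:def} fixes the notation and the notions of symmetry. Section~\ref{sec:main} contains the theorem and its entire proof. Section~\ref{sec:one} and the Appendix concern only the counterexample.

\section{Definitions}\label{sec:def}

We consider a 2-receiver discrete memoryless broadcast channel (DM-BC) $p(y_1,y_2|x,s)$ with i.i.d.\ state $S\sim p(s)$ and one private message for each receiver. Both decoders observe the state sequence, and at time $t$ the encoder observes $S^{t-1}$. All alphabets are finite and logarithms are to base 2. Write $W_i(y|x,s)$ for the channel to receiver $i\in\{1,2\}$.

\begin{definition}[Symmetric channel]\label{def:channel}
The channel is \emph{symmetric} with respect to a permutation $\pi$ of the states if the two outputs have the same alphabet and, for all $x,y,s$,
\begin{align}
p(s)&=p(\pi(s)),\label{eq:s0}\\
W_1(y|x,s)&=W_2(y|x,\pi(s)),\label{eq:s1}\\
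W_2(y|x,s)&=W_1(y|x,\pi(s)).\label{eq:s2}
\end{align}
\end{definition}

\begin{remark}
Definition 1 of~\cite{KCE} displays \eqref{eq:s0} and \eqref{eq:s1}. If $\pi^2$ is the identity, then \eqref{eq:s2} is \eqref{eq:s1} evaluated at $\pi(s)$. The appendix of~\cite{KCE} uses \eqref{eq:s2} when it applies its identities for the mixture to both receivers. We do not require $\pi^2$ to be the identity.
\end{remark}

The auxiliary random variables are $Q$, $U=(U_0,U_1,U_2)$, and $V=(V_0,V_1,V_2)$. Every value of $Q$ is taken to have positive probability. By adding unused letters, we give $U_1,U_2$ a common alphabet, and likewise $V_1,V_2$. A bar exchanges the last two coordinates: $\bar u=(u_0,u_2,u_1)$ and $\bar v=(v_0,v_2,v_1)$. A \emph{choice of auxiliaries} is a triple
\[
P=\bigl(p(q,u),\; x(u,q),\; p(v|u,q,s)\bigr)
\]
consisting of a pmf, an input function, and a conditional pmf. Under $P$, the tuple $(Q,S,U,V,Y_i)$ has pmf
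\begin{equation}\label{eq:pmf}
P_i(q,s,u,v,y)=p(s)\,p(q,u)\,p(v|u,q,s)\,W_i(y|x(u,q),s).
\end{equation}

\begin{definition}[Symmetric auxiliaries {\cite[Definition 4]{KCE}}]\label{def:aux}
The choice $P$ is \emph{symmetric} if, for some permutation $\sigma$ of the alphabet of $Q$,
\[
p(q,u)=p(\sigma(q),\bar u),\qquad
x(u,q)=x(\bar u,\sigma(q)),\qquad
p(v|u,q,s)=p(\bar v|\bar u,\sigma(q),\pi(s)).
\]
\end{definition}

We write $J$ for mutual information with $(Q,S)$ added to the conditioning, so that $J(F;G|Z)=I(F;G|Z,Q,S)$, and set
\[
g_i=J(U_0;Y_i,V_i),\qquad h_i=J(U;V_0|Y_i),\qquad m=J(U_1;U_2|U_0).
\]
Since $S$ is independent of $(Q,U)$, we also have $m=I(U_1;U_2|Q,U_0)$.

\section{Maximum symmetric rate}\label{sec:main}

We begin with the inner bound, in the form it takes for stale state.

\begin{theorem}[\cite{SW}, as specialized in {\cite[Corollary 1]{KCE}}]\label{thm:SW}
Let $\Rr$ be the set of rate pairs that, for some choice $P$, satisfy
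\begin{equation}\label{eq:region}
\begin{aligned}
R_i&\le J(U_0,U_i;Y_i,V_i)-J(U;V_0,V_i|Y_i),\qquad i=1,2,\\
R_1+R_2&\le \sum_{i=1}^2\bigl[J(U_i;Y_i,V_i|U_0)-J(U;V_i|V_0,Y_i)\bigr]+\min_i g_i-\max_i h_i-m,\\
R_1+R_2&\le \sum_{i=1}^2\bigl[J(U_0,U_i;Y_i,V_i)-J(U;V_0,V_i|Y_i)\bigr]-m.
\end{aligned}
\end{equation}
Then $\Rr$ is contained in the capacity region of the DM-BC with stale state.
\end{theorem}

The quantity to be determined is $\Rsym=\sup\{R:(R,R)\in\Rr\}$, as in~\cite[Definition 3]{KCE}. Theorem~\ref{thm:SW} gives it an operational meaning, but our proofs use only the definition of $\Rr$. Assign to receiver $i$ the two terms
\begin{align*}
A_i&=J(U_i;Y_i,V_i|U_0)-J(U;V_i|V_0,Y_i)+\tfrac12(g_i-h_i-m),\\
B_i&=J(U_0,U_i;Y_i,V_i)-J(U;V_0,V_i|Y_i)-\tfrac12 m,
\end{align*}
and let $t_i(P)$ be the vector $(A_i,B_i,g_i,h_i)$ computed under $P$. Define the \emph{mirror image} of $P$ as the choice
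\[
TP=\bigl(p(q,\bar u),\; x(\bar u,q),\; p(\bar v|\bar u,q,\pi(s))\bigr).
\]
Definition~\ref{def:aux} says exactly that $P$ and $TP$ differ only by a relabeling of $Q$.

\begin{lemma}\label{lem:mirror}
For a symmetric channel, $t_i(TP)=t_{3-i}(P)$ for every $P$ and $i=1,2$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:s0}--\eqref{eq:pmf},
\[
(TP)_i(q,s,u,v,y)=p(s)\,p(q,\bar u)\,p(\bar v|\bar u,q,\pi(s))\,W_i(y|x(\bar u,q),s)=P_{3-i}(q,\pi(s),\bar u,\bar v,y).
\]
The two pmfs thus differ by a relabeling of $S$, which does not affect $J$, and by the exchange of the indices 1 and 2, which turns the formula for $t_i$ into that for $t_{3-i}$.
\end{IEEEproof}

We can now prove the theorem of Kim, Chia, and El Gamal. The terms $A_1$ and $B_1$ are the two arguments of the minimum in~\cite[Eq.~(5)]{KCE}.

\begin{theorem}\label{thm:main}
Let the channel be symmetric in the sense of Definition~\ref{def:channel}, and let $R\ge0$. Then $(R,R)\in\Rr$ if and only if $R\le\min\{A_1,B_1\}$ for some symmetric choice of auxiliaries. Consequently,
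\begin{equation}\label{eq:main}
\Rsym=\sup_{P\ \mathrm{symmetric}}\min\{A_1,B_1\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The minimum and the maximum of two numbers differ from their mean by half their distance. Hence the bounds \eqref{eq:region} read
\begin{equation}\label{eq:split}
\begin{aligned}
R_i&\le B_i+\tfrac12m,\qquad i=1,2,\\
R_1+R_2&\le A_1+A_2-\tfrac12|g_1-g_2|-\tfrac12|h_1-h_2|,\\
R_1+R_2&\le B_1+B_2.
\end{aligned}
\end{equation}

If $P$ is symmetric, then $t_1(P)=t_1(TP)=t_2(P)$ by Lemma~\ref{lem:mirror}. The absolute values vanish and $m\ge0$, so $(R,R)$ satisfies \eqref{eq:split} whenever $R\le\min\{A_1,B_1\}$.

Conversely, let $(R,R)$ satisfy \eqref{eq:split} for an arbitrary $P$. Take an even $N>0$ for which $\pi^N$ is the identity, so that $T^NP=P$. Form $P^*$ by drawing $K$ uniformly from the integers modulo $N$, independently of $S$, using $T^kP$ when $K=k$, and taking $(K,Q)$ as the time-sharing variable. Applying $T$ to $P^*$ only shifts the label $K$, so $P^*$ is symmetric, with $\sigma(k,q)=(k-1,q)$. Every term of $t_1(P^*)$ is conditioned on $K$, and therefore
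\begin{equation}\label{eq:avg}
t_1(P^*)=\frac1N\sum_{k=0}^{N-1}t_1(T^kP)=\frac{t_1(P)+t_2(P)}2
\end{equation}
by Lemma~\ref{lem:mirror}. The last two bounds in \eqref{eq:split} now give $A_1(P^*)\ge R$ and $B_1(P^*)\ge R$.

This proves the equivalence. Constant auxiliaries satisfy both of its sides at $R=0$, and taking the supremum over $R$ gives \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
The supremum in \eqref{eq:main} is written as a maximum in~\cite{KCE}, where the proof supposes that the largest sum-rate $\Rsum$ in $\Rr$ is attained. Our argument covers that reading. If any pair $(R_1,R_2)$ satisfies \eqref{eq:split} under $P$, then \eqref{eq:avg} gives $\min\{A_1(P^*),B_1(P^*)\}\ge(R_1+R_2)/2$. Thus $\Rsum=2\Rsym$, which is the conclusion of~\cite[Lemma 1]{KCE}, and the supremum in \eqref{eq:main} is attained whenever $\Rsum$ is.
\end{remark}

\section{One-sided symmetry}\label{sec:one}

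We now show that \eqref{eq:s2} cannot be dropped from Theorem~\ref{thm:main}, even for deterministic channels.

\begin{example}[Cyclic Channel with Three States]\label{ex:cyclic}
Let $X\in\{0,1\}$, let $S$ be uniform on $\{1,2,3\}$, and let
\[
(Y_1,Y_2)=\begin{cases}
(X,0)&\text{if }S=1,\\
(1,X)&\text{if }S=2,\\
(0,1)&\text{if }S=3.
\end{cases}
\]
Each receiver sees three different functions of $X$ in the three states. Exactly one permutation satisfies \eqref{eq:s0} and \eqref{eq:s1}, namely the cycle $\pi:1\mapsto2\mapsto3\mapsto1$. It does not satisfy \eqref{eq:s2}.
\end{example}

\begin{proposition}\label{prop:gap}
For the channel and permutation of Example~\ref{ex:cyclic}, $\Rsym\ge2/9$, whereas every symmetric choice of auxiliaries has $A_1\le1/6$. Hence \eqref{eq:main} fails for this channel.
\end{proposition}

The lower bound comes from the time-sharing auxiliaries of~\cite[Section IV]{KCE}. The reason for the upper bound is that three applications of Definition~\ref{def:aux} exchange the auxiliaries of the two receivers while leaving the state fixed. The terms for both messages can then be bounded through the single output $Y_1$. Both calculations are in the Appendix.

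\section{Conclusion}

For channels whose receivers are interchanged by a probability-preserving permutation of the states, we obtained the Kim--Chia--El Gamal expression from a regrouping of the Shayevitz--Wigger bounds and one change of variables. We also showed that one direction of the interchange does not suffice. The argument leaves two questions unanswered.
\begin{itemize}
\item Can the alphabets of $U$ and $V$ be bounded in terms of the channel, so that the supremum in \eqref{eq:main} is always attained?
\item Is there a comparably simple expression for $\Rsym$ when only \eqref{eq:s0} and \eqref{eq:s1} hold?
\end{itemize}

\appendix[Proof of Proposition~\ref{prop:gap}]

\emph{Lower bound.} Let $U_0,U_1,U_2$ be independent fair bits, let $Q$ be uniform on $\{0,1,2\}$ and independent of them, and set $X=U_Q$. Let $V_0=V_1=V_2$ equal $Y_{3-Q}$ if $Q\in\{1,2\}$, and $0$ if $Q=0$. This is a valid choice because the outputs are functions of $(U,Q,S)$, and it has $m=0$. For a uniform input, $H(Y_i|S)=1/3$ and $H(Y_1,Y_2|S)=2/3$. Given the value of $Q$, the terms of receiver $i$ are therefore
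\[
\begin{array}{c|cccc}
 & A_i & B_i & g_i & h_i\\ \hline
Q=0 & 1/6 & 1/3 & 1/3 & 0\\
Q=i & 1/2 & 1/3 & 0 & 1/3\\
Q=3-i & 0 & 0 & 0 & 0
\end{array}
\]
Averaging the rows gives $t_1=t_2=(2/9,\,2/9,\,1/9,\,1/9)$. So $(2/9,2/9)$ satisfies \eqref{eq:split}, which is equivalent to \eqref{eq:region} for every channel.

\emph{Upper bound.} Let $P$ be symmetric and write $Y=Y_1$. Since $\pi^3$ is the identity, applying Definition~\ref{def:aux} three times gives
\[
p(q,u)=p(\sigma^3(q),\bar u),\qquad
x(u,q)=x(\bar u,\sigma^3(q)),\qquad
p(v|u,q,s)=p(\bar v|\bar u,\sigma^3(q),s).
\]
By \eqref{eq:pmf}, the tuples $(\sigma^3(Q),S,\bar U,\bar V,Y)$ and $(Q,S,U,V,Y)$ have the same pmf. In particular,
\[
J(U_1;Y,V_1|U_0)=J(U_2;Y,V_2|U_0),\qquad J(U;V_1|V_0,Y)=J(U;V_2|V_0,Y).
\]
These equalities and the chain rule yield
\begin{equation}\label{eq:2A}
2A_1=\bigl[J(U_0,U_1;Y,V_1)+J(U_2;Y,V_2|U_0)-m\bigr]-\bigl[J(U;V_0,V_1|Y)+J(U;V_2|V_0,Y)\bigr].
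\end{equation}
No term on the right involves both $V_1$ and $V_2$. Its value is thus unchanged if we replace $p(v|u,q,s)$ by $p(v_0,v_1|u,q,s)\,p(v_2|v_0,u,q,s)$, and we do so. Then $V_2$ is independent of $(V_1,Y)$ given $(U,V_0,Q,S)$, and hence
\begin{align*}
J(U;V_2|V_0,Y)&=H(V_2|V_0,Y,Q,S)-H(V_2|U,V_0,V_1,Y,Q,S)\\
&\ge J(U;V_2|V_0,V_1,Y).
\end{align*}
The second bracket in \eqref{eq:2A} is therefore at least $J(U;V|Y)$. The first bracket is at most
\[
J(U_0,U_1;Y,V)+J(U_2;U_1,Y,V|U_0)-J(U_2;U_1|U_0)=J(U;Y,V).
\]
It follows that
\[
2A_1\le J(U;Y,V)-J(U;V|Y)=J(U;Y)\le H(Y_1|S)\le\tfrac13,
\]
as claimed.

\begin{thebibliography}{9}

\bibitem{Dueck}
G.~Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Inf. Control}, vol.~46, no.~1, pp.~1--15, 1980.

\bibitem{SW}
O.~Shayevitz and M.~Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, pp.~1329--1345, 2013.

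\bibitem{GT}
L.~Georgiadis and L.~Tassiulas, ``Broadcast erasure channel with feedback: Capacity and algorithms,'' in \emph{Proc. Workshop on Network Coding, Theory, and Applications}, Lausanne, 2009, pp.~54--61.

\bibitem{MAT}
M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp.~4418--4431, 2012.

\bibitem{KCE}
H.~Kim, Y.-K. Chia, and A.~El Gamal, ``A note on broadcast channels with stale state information at the transmitter,'' arXiv:1309.7437, 2013. A journal version appeared in \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~7, pp.~3622--3631, 2015. Our numbering and comments refer only to the arXiv version.

\bibitem{NE}
C.~Nair and A.~El Gamal, ``An outer bound to the capacity region of the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, pp.~350--355, 2007. Numbering as in arXiv:cs/0605105.

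\bibitem{SWYE}
S.~Saeedi Bidokhti, M.~Wigger, A.~Yener, and A.~El Gamal, ``State-adaptive coded caching for symmetric broadcast channels,'' arXiv:1802.00319, 2018.

\end{thebibliography}

\end{document}
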